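# Space-Time-Frequency Degrees of Freedom: The Minimum Number of Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find how many antennas, each recorded for a time $T$, are needed to recover every scalar wave in the band $[F-W,F+W]$ throughout a convex region $\Omega\subset\mathbb R^3$ during that time. Fix $\Omega$, $T$ and $W/F>0$, and let $k=2\pi(F+W)/c\to\infty$. To leading order the answer is
$$\frac{k^2}{4\pi}\Big(|\partial\Omega|+\frac{4|\Omega|}{cT}\Big).$$
The lower bound holds for all linear time-invariant receivers with vanishing error and subexponential noise gain. It is attained, with polynomial noise gain, by ideal point antennas in any prescribed neighbourhood of $\Omega$. For a ball they may be placed in the closed ball itself. The main step shows that random points observe the wave equation in a cavity, such as a ball, at any density above the critical one.

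## I. Introduction

The degrees of freedom of a wavefield must be collected by antennas before they can be used. Hanlen and Abhayapala [1] estimate their number, for a ball of radius $R$, by attaching a family of time-frequency signals to each of about $(e\pi R(F+W)/c+1)^2$ spatial modes. They then treat the modes as the elements of an array. The number of elements does not depend on the observation time.

Later work refined the count of signals. Bashar, Salehin and Abhayapala [2] give an upper bound in which $T$ becomes $T+2R/c$. Franceschetti [3] extends Landau's eigenvalue theorem to fields on a cut-set surface. A signal count does not say how many antennas suffice, because a fixed antenna cannot take arbitrary measurements: all its samples lie on one line in space-time.

> *How few antennas, recorded during $[0,T]$, determine a broadband field throughout a region during $[0,T]$?*

Sampling a broadband field on a wavelength-scale grid [4] takes order $k^3$ points in a volume. At a single frequency, Nyquist densities for planar apertures are known [5], and order $m\log m$ random points recover $m$ modes in a ball if a fixed share lies on the boundary [6]. Dynamical sampling trades sensors against time for diffusion-type flows [7]. We know of no earlier result that gives the leading constant in the question above.

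We prove a lower bound and construct an array that attains it. For a ball the minimum is asymptotic to $(kR)^2(1+4R/(3cT))$. The element count of [1] can therefore be multiplied by
$$\frac4{e^2}\Big(1+\frac{4R}{3cT}\Big),$$
and by no smaller constant. This factor exceeds one when $cT<1.57R$. The lower bound is a phase-space count in the tradition of Landau [8]. The construction is the main contribution.

Section II states the results, and Section III tabulates them. Section IV shows where the antennas have to be, and Section V concludes. The operator estimates and all proofs are in the appendices.

## II. Antenna Count

The element count of [1], and the count that we shall prove optimal, are
$$N_{\rm HA}=\Big(\frac{ekR}{2}+1\Big)^2,\qquad N_*=\frac{k^2}{4\pi}\Big(|\partial\Omega|+\frac{4|\Omega|}{cT}\Big).\tag{1}$$
Here $|\Omega|$ is volume and $|\partial\Omega|$ is surface area. We fix $\Omega$, $T>0$ and $b=(F-W)/(F+W)\in[0,1)$. All limits are as $k\to\infty$, and $O(k^{-\infty})$ means $O(k^{-M})$ for every $M$.

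As in [1], a *field* is a superposition of scalar plane waves,
$$u(x,t)=\int_{bk\le|\xi|\le k}e^{i(\xi\cdot x-c|\xi|t)}\,d\mu(\xi),$$
where $\mu$ is a complex measure of total variation $\|\mu\|<\infty$. An *element* has output
$$y_j(t)=\int a_j(\xi)e^{-ic|\xi|t}\,d\mu(\xi),\qquad |a_j|\le1,$$
where $a_j$ is any Borel function. This allows any position, directivity, delay or analogue combining network. A *point antenna* has $y_j(t)=u(x_j,t)$.

An array *resolves* $\Omega\times[0,T]$ with gain $G$ and error $\epsilon$ if every field satisfies
$$\sup_{\Omega\times[0,T]}|u|\le G\max_j\sup_{[0,T]}|y_j|+\epsilon\|\mu\|.\tag{2}$$
By the Hahn–Banach theorem, (2) is equivalent to a linear reconstruction formula. For each $(x,t)$ there are measures $\nu_j$ on $[0,T]$, with $\sum_j\|\nu_j\|\le G$, such that
$$\Big|u(x,t)-\sum_j\int y_j\,d\nu_j\Big|\le\epsilon\|\mu\|.\tag{3}$$
Thus $G$ bounds the amplification of noise. It must be restricted for $T$ to matter, since the outputs are analytic in time.

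**Problem 1.** *Find the least number $N$ of elements that resolve $\Omega\times[0,T]$ with small error and controlled gain.*

We begin with the classical $2WT$ count for a single element.

**Lemma 1 (One element).** *Fix $\Delta,\tau,\delta>0$. There is $c_1>0$ such that, for large $k$ and every interval $I$ of length $\Delta k$, there are $n_1\le(1+\delta)\Delta k\tau/(2\pi)$ pairs of continuous functions $p_l,g_l$ with*
$$\Big|e^{-i\omega t}-\sum_{l=1}^{n_1}p_l(\omega)g_l(t)\Big|\le e^{-c_1k}\qquad(\omega\in I,\ 0\le t\le\tau).$$

Antennas on $\partial\Omega$ will supply the boundary values of the field. What they leave undetermined is a wave in a cavity. Let $\phi_n$ be real orthonormal Dirichlet eigenfunctions of $\Omega$, with eigenvalues $\lambda_n^2$. Consider the condition
$$\sum_{\lambda_n\le\lambda}\phi_n(x)^2=\frac{\lambda^3}{6\pi^2}+o(\lambda^2)\quad(\lambda\to\infty)\quad\text{for almost every }x\in\Omega.\tag{4}$$
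Call $\Omega$ *round* if it is convex and its boundary is real analytic with positive Gaussian curvature. Round regions, including balls, satisfy (4) by Lemma 2 below.

**Theorem 1 (Interior array).** *Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain satisfying (4). Fix $T,\eta>0$ and $\delta\in(0,1)$. For large $k$ there are*
$$N\le(1+\delta)\frac{|\Omega|k^2}{\pi cT}$$
*points $x_j\in\Omega$ such that every wave $v=\sum_{\lambda_n\le k}(a_n^+e^{-ic\lambda_nt}+a_n^-e^{ic\lambda_nt})\phi_n$ satisfies*
$$\mathcal E(v):=\sum_n\big(|a_n^+|^2+|a_n^-|^2\big)\le k^{\eta-2}\sum_{j=1}^N\int_0^T|v(x_j,t)|^2dt.\tag{5}$$
*With $1-\delta$ in place of $1+\delta$ this is impossible, even if $k^{\eta-2}$ is replaced by $e^{o(k)}$.*

**Theorem 2 (Antenna count).** *Let $\Omega\subset\mathbb R^3$ be nonempty, bounded, open and convex.*

*(a) If $N$ elements resolve $\Omega\times[0,T]$ with $G\le e^{o(k)}$ and $\epsilon\to0$, then $N\ge(1-o(1))N_*$.*

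*(b) Fix $\delta>0$. For large $k$, at most $(1+\delta)N_*$ point antennas, all within distance $\delta$ of $\Omega$, resolve $\Omega\times[0,T]$ with $G=k^{C_0}$ and $\epsilon=O(k^{-\infty})$. Here $C_0$ is an absolute constant. If $\Omega$ is round, the antennas may be placed in $\overline\Omega$.*

In particular, no analogue network can lower the number of recorded channels, to leading order, below what point antennas achieve.

### A. Asymptotic Results

In terms of the shortest wavelength $\lambda_{\min}=2\pi/k$,
$$N_*=\frac{\pi|\partial\Omega|}{\lambda_{\min}^2}+\frac{4\pi|\Omega|}{\lambda_{\min}^2\,cT}.$$
Only the second term can be traded against time. For long observations $N_*$ tends to the surface Nyquist count. For short observations the volume term dominates.

The mean spacing of the interior antennas is $(\lambda_{\min}^2cT/4\pi)^{1/3}$, which is many wavelengths. The band enters $N_*$ only through its upper edge, but recall that the lower bound assumes a fixed $W/F>0$.

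## III. Numerical Values

The table evaluates (1) for a ball as $k\to\infty$. Its last row is the share of antennas that our construction places in the interior.

| $cT/R$ | 0.1 | 0.5 | 1 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $N_*/(kR)^2$ | 14.33 | 3.67 | 2.33 | 1.67 | 1.13 | 1 |
| $N_*/N_{\rm HA}$ | 7.76 | 1.98 | 1.26 | 0.90 | 0.61 | 0.54 |
| interior share | 0.93 | 0.73 | 0.57 | 0.40 | 0.12 | 0 |

The two counts cross at $cT/R=16/(3(e^2-4))\approx1.574$.

## IV. Example: Antenna Placement

Our array has a dense surface layer and a sparse interior. The layer is always necessary, and so is the interior when the observation is short.

**Theorem 3 (Placement).** *Let $\Omega$ be as in Theorem 2. Suppose that point antennas in $\overline\Omega$ resolve $\Omega\times[0,T]$ with $G\le k^{O(1)}$ and $\epsilon=o(k^{-3/2})$.*

*(a) For each fixed $r>0$, at least $(1-o(1))k^2|\partial\Omega|/(4\pi)$ of them lie within distance $r$ of $\partial\Omega$.*

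*(b) For each fixed open $U\subset\Omega$, at least $(1-o(1))k^2|U|/(\pi cT)$ of them lie within distance $cT$ of $U$.*

Under these requirements, $O(k^2)$ antennas spread uniformly through the volume fail, whatever the constant. If $cT<R$, an array confined to the surface of the ball fails, whatever its size. The latter is the obstruction familiar from geometric control [9].

## V. Conclusion

For scalar waves in a convex region, at high frequency and fixed fractional bandwidth, $N_*$ elements are necessary and, to leading order, sufficient. This determines how far the element count of [1] can be improved.

The antennas in our construction are ideal: they do not disturb the field. We have not optimised the exponent $C_0$, and we do not know whether the factor $k^\eta$ in (5) can be replaced by a constant.

## Appendix A. Operator Material

From now on $c=1$, and $L$ is the positive Dirichlet Laplacian of $\Omega$. Constants $C$ do not depend on $k$. We use four published results.

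**(F1) Cluster bounds** [10]. In a smooth bounded domain of $\mathbb R^3$, let $f$ be a combination of the $\phi_n$ with $\lambda_n\in[\lambda,\lambda+1]$. Then $\|f\|_q\le C(1+\lambda)^{1-3/q}\|f\|_2$ for $5\le q\le\infty$.

**(F2) Pointwise Weyl law** [11, §1.8]. The expansion in (4) holds at an interior point $x$ if almost every billiard trajectory from $x$ reflects only transversally, reflects finitely often in finite time, and never returns to $x$.

**(F3) Semiclassical counting** [12]. Let $h=1/k$. Suppose a compact self-adjoint operator is within $O(h)$ in norm of the $h$-quantisation of a real $p\in C_c^\infty(\mathbb R^6)$. For fixed $s>0$, it has at least $(2\pi h)^{-3}(|\{p>s\}|-o(1))$ eigenvalues above $s$. We also use Egorov's theorem and the semiclassical functional calculus.

**(F4) Matrix Chernoff bounds** [13]. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\rho$. If $\mathbb ES\ge m$, then $S\ge m/2$ except with probability at most $de^{-m/(8\rho)}$. If $\mathbb ES=1$ and $t\ge e$, then $S\le t$ except with probability at most $d(e/t)^{t/\rho}$.

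**Lemma 2.** *Round regions satisfy (4).*

Chernoff bounds alone lose a logarithmic factor in the number of points. The sharp constant comes from the next lemma. Its proof is a block version of the resolvent argument for the Marchenko–Pastur law [14].

**Lemma 3 (Mean resolvent).** *Let $V_1,\dots,V_N$ be independent copies of a random operator $V$ from a Hilbert space into a finite-dimensional Hilbert space $E$. Suppose that*
$$\|V\|\le1,\qquad\|V\|_{HS}^2\le P,\qquad N\,\mathbb EVV^*=\alpha\,\mathrm{Id},\qquad N\,\mathbb E\|V^*f\|^4\le\kappa\|f\|^4\quad(f\in E).$$
*Let $\delta,\sigma>0$ satisfy $\alpha\ge1+\delta$ and $\alpha P\sqrt\kappa\,\sigma^{-3}\le\delta/2$. Then $A=(\sigma+\sum_jV_jV_j^*)^{-1}$ satisfies $\mathbb EA\le1+2/\delta$, and for $s>0$,*
$$\mathbb P\{\operatorname{Tr}A>(1+2/\delta)\dim E+s\}\le e^{-2s^2\sigma^4/(NP^2)}.$$

For the rest of this appendix, $\Omega$ is as in Theorem 1. Fix $\delta\in(0,1)$, $0<\gamma\le1/10$ and $0<a\le\gamma/300$, and put $H=k^a$. Let $J$ be the interval of length $T/(1+\delta)$ centred at $0$.

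**Definition 1 (Window).** A window is an interval $I\subset[0,k]$ of length at most $2H$. Put $E_I=\operatorname{span}\{\phi_n:\lambda_n\in I\}$.

Split $I$ into unit intervals, apply (F1), and interpolate between $L^2$ and $L^5$. This gives
$$\sum_{\lambda_n\in I}\phi_n(x)^2\le CHk^2,\qquad\|f\|_4^4\le CH^2k^{4/3}\|f\|_2^4\quad(f\in E_I).\tag{6}$$
In particular, $\dim E_I\le CHk^2$.

**Definition 2 (Sampling form).** For a finite set $X\subset\Omega$, put
$$Q_X(v)=k^{-2}\sum_{x\in X}\Big(\int_J|v(x,t)|^2dt+|v(x,0)|^2\Big).$$
We regard $Q_X$ as a quadratic form on $E_I$ by identifying $f$ with the wave $f(x,t)=(e^{-it\sqrt L}f)(x)$.

A first batch of random points sees all but a small subspace of $E_I$. Much smaller batches then remove that subspace.

**Lemma 4 (First batch).** *There is a random set $X$ of $((1+\delta)^2+o(1))|\Omega|k^2/(\pi T)$ points with the following property. For each window, with probability $1-O(k^{-\infty})$, the form $Q_X$ has at most $k^{2-\gamma/2}$ eigenvalues below $k^{-\gamma}/\pi$ on $E_I$.*

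**Lemma 5 (Repair).** *Let $\Lambda=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le H^{-4}\}$. Let $X'$ consist of $\lfloor k^2/H\rfloor$ independent points with density $p=\frac12(|\Omega|^{-1}+|\Lambda|^{-1}1_\Lambda)$. Let $X$ be fixed, and suppose $Q_X$ has at most $k^{2-s}$ eigenvalues below $\sigma$ on $E_I$, where $s\ge\gamma/2$ and $0<\sigma\le1$. Then, with probability $1-O(k^{-\infty})$, the form $Q_{X\cup X'}$ has at most $k^{2-5s/4}$ eigenvalues below $\sigma/H^4$ on $E_I$.*

The probability bounds are uniform in $I$, and in Lemma 5 also in $X$, $s$ and $\sigma$.

## Appendix B. Proofs

### Proof of Lemma 1

Fix a small $\rho>0$. Let $g$ be the convolution of $1_{[-\rho,\tau+\rho]}$ with the Gaussian density of variance $1/k$. Periodise $g(t)e^{-i\omega t}$ with period $\tau+4\rho$. On $[0,\tau]$ the result differs from $e^{-i\omega t}$ by $O(e^{-\rho^2k/2})$.

In its Fourier series, the coefficient of $e^{-i\nu t}$ is $O(e^{-(\nu-\omega)^2/(2k)})$. Keep the frequencies $\nu$ within $\rho k$ of $I$. There are at most $(\Delta+2\rho)(\tau+4\rho)k/(2\pi)+1$ of them, and the remainder is exponentially small. ∎

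### Proof of Lemma 2

In a round region, every trajectory from an interior point reflects transversally. Trajectories with infinitely many reflections in finite time form a null set [11, §1.3].

Fix $n\ge1$. Let $\ell_n(x,\theta)$ be the line that carries the trajectory from $(x,\theta)$ after $n$ reflections. By transversality, $\operatorname{dist}(x,\ell_n(x,\theta))^2$ is analytic on the connected manifold $\Omega\times S^2$.

Suppose it vanishes identically. Sliding $x$ along the initial chord shows that the $n$th chord always coincides with the initial one. But if the initial chord is short enough, positive curvature makes the next $n$ chords nearly parallel to $\theta$. The trajectory then advances strictly in the direction $\theta$, a contradiction.

The zero set is therefore null for every $n$. Fubini's theorem and (F2) give (4). ∎

### Proof of Lemma 3

Subscripts on $A$ denote omitted summands. Put $B=\mathbb EA_1$ and $V=V_1$. The resolvent identity gives
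$$AV_j=A_jV_j(1+V_j^*A_jV_j)^{-1},\qquad0\le A_j-A\le A_jV_jV_j^*A_j.\tag{7}$$

We first show that $V^*A_1V$ is close to $V^*BV$. Condition on $V$, and write $VV^*=\sum_l s_le_le_l^*$ with orthonormal $e_l$ and $\sum s_l\le P$. For $j\ge2$, the inequality in (7), applied to $A_1$, gives
$$\|V^*(A_{1j}-A_1)V\|_{HS}\le\|V_j^*A_{1j}V\|_{HS}^2=\sum_ls_l\|V_j^*A_{1j}e_l\|^2.$$
Now $V_j$ is independent of $A_{1j}$, and $\|A_{1j}\|\le1/\sigma$. By Minkowski's inequality, the right side has mean square at most $P^2\kappa/(N\sigma^4)$. The Efron–Stein inequality [15], applied entrywise, yields
$$\mathbb E\big[\|V^*(A_1-B)V\|_{HS}^2\,\big|\,V\big]\le P^2\kappa/\sigma^4.\tag{8}$$

Take expectations in $1=\sigma A+\sum_jAV_jV_j^*$. By (7) and the independence of $A_1$ and $V$,
$$1=\sigma\mathbb EA+BM+N\,\mathbb E[A_1VDV^*],\tag{9}$$
where
$$M=N\,\mathbb E[V(1+V^*BV)^{-1}V^*],\qquad D=(1+V^*A_1V)^{-1}-(1+V^*BV)^{-1}.$$
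We have $\|D\|\le\|V^*(A_1-B)V\|$. For a unit vector $f$, Cauchy–Schwarz and (8) bound the quadratic form of the last term of (9) by
$$\big(N\mathbb E\|V^*A_1f\|^2\big)^{1/2}\big(N\mathbb E[\|D\|^2\|V^*f\|^2]\big)^{1/2}\le\alpha P\sqrt\kappa\,\sigma^{-3}\le\delta/2.$$

Since $\|V\|\le1$, we also have $M\ge\alpha/(1+\|B\|)$. Test (9) on a top eigenvector of $B$ to obtain
$$1\ge(1+\delta)\frac{\|B\|}{1+\|B\|}-\frac\delta2.$$
Hence $\mathbb EA\le B\le1+2/\delta$.

By (7), replacing one $V_j$ changes $\operatorname{Tr}A$ by at most $P/\sigma^2$. The bounded differences inequality [15] gives the tail bound. ∎

### Proof of Lemma 4

We use a space-time analogue of the Christoffel sampling density [16]. Write $\hat g(\lambda)=\int_Jg(t)e^{i\lambda t}dt$, and put
$$\beta(x)=\max\Big\{\frac{k^2}\pi,\ \sup_{\|g\|_{L^2(J)}=1}\sum_{\lambda_n\le k}\phi_n(x)^2|\hat g(\lambda_n)|^2\Big\}.$$
The function $\Gamma=|\hat g|^2$ has $\int\Gamma=2\pi$ and $\sup\Gamma+\int|\Gamma'|\le C$, uniformly in $g$. Thus $\sum_{l\in\mathbb Z}\sup_{[l,l+1]}\Gamma\le C$, and (F1) gives $\beta\le Ck^2$ everywhere.

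At a point where (4) holds, integrate its remainder by parts. Uniformly in $g$,
$$\sum_{\lambda_n\le k}\phi_n(x)^2\Gamma(\lambda_n)=\int_0^k\Gamma(\lambda)\frac{\lambda^2}{2\pi^2}d\lambda+o(k^2)\le\frac{k^2}\pi+o(k^2).$$
By dominated convergence, $Z:=\int_\Omega\beta=(1+o(1))|\Omega|k^2/\pi$.

Let $X$ consist of $N=\lceil(1+\delta)Z/|J|\rceil$ independent points with density $\beta/Z$. Define $V_x:L^2(J)\to E_I$ by $V_x^*f=\beta(x)^{-1/2}f(x,\cdot)$. We check the hypotheses of Lemma 3.

- The definition of $\beta$ gives $\|V_x\|\le1$.
- By (6), $\|V_x\|_{HS}^2\le CH$.
- Since $e^{-it\sqrt L}$ is unitary, $N\mathbb E\|V^*f\|^2=\alpha\|f\|^2$ with $\alpha=N|J|/Z\in[1+\delta,3]$.
- By Cauchy–Schwarz in $t$ and (6),
$$N\mathbb E\|V^*f\|^4\le Ck^{-2}\int_J\|f(\cdot,t)\|_4^4\,dt\le CH^2k^{-2/3}\|f\|^4.$$

Take $\sigma=k^{-\gamma}$. Then $\alpha P\sqrt\kappa\,\sigma^{-3}\le Ck^{2a+3\gamma-1/3}\to0$. Lemma 3 with $s=k^2$ gives $\operatorname{Tr}A\le CHk^2$ with probability $1-O(k^{-\infty})$.

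On this event, $S=\sum_{x\in X}V_xV_x^*$ has at most $2\sigma\operatorname{Tr}A\le k^{2-\gamma/2}$ eigenvalues below $\sigma$. Finally, $\langle Sf,f\rangle\le\pi Q_X(f)$. ∎

### Proof of Lemma 5

Let $K\subset E_I$ be the spectral subspace of $Q_X$ below $\sigma$, with orthogonal projection $\Pi$. Put $\rho(x)=\sum_l|f_l(x)|^2$ for an orthonormal basis $(f_l)$ of $K$, and
$$B=\{x\in\Omega\setminus\Lambda:\rho(x)>k^2/H^3\}.$$
Since $\int\rho=\dim K$, we have $|B|\le H^3k^{-s}$. Split $K=K_1\oplus K_2$ into the spectral subspaces of $\Pi1_B\Pi$ for eigenvalues at most $1/2$ and above $1/2$.

*Step 1: $K_2$ is small.* The principle is that few orthonormal waves can concentrate on a small set; compare [17].

Choose a Schwartz function $\varphi\ge0$ with $\varphi\ge1$ on $[-1,1]$ and Fourier transform supported in $[-1,1]$. Let $\omega_0$ be the midpoint of $I$, and put
$$\Phi(\lambda)=\varphi\big((\lambda-\omega_0)/H^4\big)+\varphi\big((-\lambda-\omega_0)/H^4\big).$$
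Then $\Pi\le\Phi(\sqrt L)$. Also, $\Phi(\sqrt L)$ is a superposition of the operators $\cos(t\sqrt L)$ with $|t|\le H^{-4}$. By finite propagation speed, its kernel on $B\times B$ is the free-space kernel
$$\frac1{2\pi^2|x-y|}\int_0^\infty\Phi(\lambda)\lambda\sin(\lambda|x-y|)\,d\lambda,$$
whose modulus is at most $CkH^4/|x-y|$. Since $\int_B|x-y|^{-2}dy\le C|B|^{1/3}$,
$$\tfrac14\dim K_2\le\|\Pi1_B\Pi\|_{HS}^2=\|1_B\Pi1_B\|_{HS}^2\le\|1_B\Phi(\sqrt L)1_B\|_{HS}^2\le Ck^2H^8|B|^{4/3}.$$
Therefore $\dim K_2\le CH^{12}k^{2-4s/3}\le k^{2-5s/4}$ for large $k$, because $12a\le\gamma/25$ and $s/12\ge\gamma/24$.

*Step 2: the new points see $K_1$.* Put $n=|X'|$ and
$$Q'(f)=\frac1n\sum_{x\in X'}\frac{|f(x)|^2}{p(x)}.$$
Then $\mathbb EQ'(f)=\|f\|^2$ and $Q'\le CHQ_{X'}$. By (6), each summand has norm at most $CH^2$ on $E_I$.

Outside $B$ we have $\rho/p\le Ck^2/H^3$. On $\Lambda$ this follows from (6) and $p\ge H^4/C$, and elsewhere from the definition of $B$. Now discard the points in $B$ and restrict to $K_1$. The summands then have norm at most $C/H^2$, and their sum has mean at least $1/2$.

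By (F4), with probability $1-O(k^{-\infty})$,
$$Q'\le H^3\ \text{ on }E_I,\qquad Q'\ge\tfrac14\ \text{ on }K_1.$$

*Step 3: combination.* Let $f=g+w$, with $g\in K_1$ and $w\in E_I\ominus K$. Then $\|w\|^2\le Q_X(f)/\sigma$, and
$$\|g\|^2\le4Q'(g)\le8Q'(f)+8H^3\|w\|^2.$$
Hence $\|f\|^2\le(H^4/\sigma)Q_{X\cup X'}(f)$ on a subspace of codimension $\dim K_2$. The min–max principle completes the proof. ∎

### Proof of Theorem 1

Translate the observation interval to $[-T/2,T/2]$. Put $\gamma=\min(\eta/2,1/10)$. Choose an integer $m$ with $(5/4)^m\gamma/2>2$, and then $a\le\gamma/300$ with $(4m+2)a<\gamma$.

*Single windows.* Let $X$ be the union of the batch of Lemma 4 and $m$ independent batches from Lemma 5. The latter add only $o(k^2)$ points. Apply Lemma 5 repeatedly, conditioning each time on the earlier batches. After $m$ steps the number of small eigenvalues is less than one. A union bound shows that, with probability tending to one,
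$$\|f\|^2\le\pi k^\gamma H^{4m}Q_X(f)\qquad(f\in E_I)\tag{10}$$
for all the windows $I=[(l-1)H,(l+1)H]\cap[0,k]$, $l\ge1$.

By (F1), $\sum_{\lambda_n\le H}\phi_n^2\le CH^3$. Applying (F4) to the form $Q'$ of one repair batch gives, again with probability tending to one,
$$\|f\|^2\le CHk^{-2}\sum_{x\in X}|f(x)|^2\qquad(f\in E_{[0,H]}).\tag{11}$$
Fix a set $X$ satisfying (10) and (11).

*Decomposition.* Choose $0\le\psi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\psi(\omega-l)=1$. Define $v_l$ by multiplying each $a_n^\pm$ by $\psi(\pm\lambda_n/H-l)$. Only $O(k)$ of the $v_l$ are nonzero, and $\mathcal E(v)\le2\sum_l\mathcal E(v_l)$.

Inequality (10) applies to $v_l$ for $l\ge1$, and to $\overline{v_l}$ for $l\le-1$. For $l=0$, apply (11) at each time in $J$, and use
$$\int_J|a^+e^{-i\lambda t}+a^-e^{i\lambda t}|^2dt\ge\Big(|J|-\frac{|\sin(\lambda|J|)|}\lambda\Big)\big(|a^+|^2+|a^-|^2\big).$$
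The first factor on the right is bounded away from zero for $\lambda\ge\lambda_1>0$. Altogether,
$$\mathcal E(v)\le Ck^\gamma H^{4m}\sum_lQ_X(v_l).\tag{12}$$

*Return to the recordings.* We have $v_l(x,\cdot)=h_l*v(x,\cdot)$, where $|h_l(t)|\le C_MH(1+H|t|)^{-M}$ for every $M$. Let $w_x=v(x,\cdot)1_{[-T/2,T/2]}$. The interval $J$ lies strictly inside the observation interval, and $\sup|v|^2\le Ck^3\mathcal E(v)$. Hence
$$v_l(x,t)=(h_l*w_x)(t)+O(k^{-\infty})\mathcal E(v)^{1/2}\qquad(t\in J).$$
Each filter occupies a band of length $2H$, and these bands have bounded overlap. Cauchy–Schwarz in frequency gives $\sum_l\sup|h_l*w_x|^2\le CH\|w_x\|_2^2$. Thus (12) becomes
$$\mathcal E(v)\le Ck^{\gamma-2}H^{4m+1}\sum_{x\in X}\|w_x\|_2^2+O(k^{-\infty})\mathcal E(v).$$
Absorbing the last term gives (5). Since $\delta$ is arbitrary, the number of points is as claimed.

*Sharpness.* Fix $b'<1$. By Weyl's law there are $(1+o(1))|\Omega|k^3(1-b'^3)/(6\pi^2)$ modes with $\lambda_n\in[b'k,k]$. Apply Lemma 1 to this interval, with $\tau=T$ and tolerance $\delta/2$.

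If $N\le(1-\delta)|\Omega|k^2/(\pi T)$ and $b'$ is close to $1$, the number of modes exceeds $Nn_1$. Some unit vector $(a_n^+)$ on these modes then satisfies $\sum_na_n^+p_l(\lambda_n)\phi_n(x_j)=0$ for all $l$ and $j$. Its recordings are $O(k^{3/2}e^{-c_1k})$, which rules out a constant $e^{o(k)}$. ∎

### Proof of Theorem 2(a)

Fix $b'\in(b,1)$ and $\delta>0$. Apply Lemma 1 to $[b'k,k]$ with $\tau=T$. Let $\mathcal U$ be the span of the $Nn_1$ functions $a_j(\xi)p_l(|\xi|)$.

Apply (3) to single plane waves. For each $(x,t)\in\Omega\times[0,T]$, the function $\xi\mapsto e^{i(\xi\cdot x-|\xi|t)}$ is then within
$$\epsilon'=\epsilon+Ge^{-c_1k}=o(1)$$
of $\mathcal U$, uniformly on $b'k\le|\xi|\le k$.

Choose cutoffs $\psi\in C_c^\infty(\{b'<|\xi|<1\})$ and $\chi\in C_c^\infty(\Omega\times(0,T))$ with values in $[0,1]$. With $D=-i\nabla$, define
$$Y:L^2(\mathbb R^3)\to L^2(\mathbb R^4),\qquad Yf=\chi\,e^{-it|D|}\psi(D/k)f.$$
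Write the kernel of $Y$ in the Fourier variable $\xi$, and project it orthogonally onto $\psi(\cdot/k)\mathcal U$. This gives an operator of rank at most $Nn_1$, whose squared Hilbert–Schmidt distance from $Y$ is at most $C\epsilon'^2k^3$. Hence, for fixed $s>0$, the operator $Y^*Y$ has at most $Nn_1+o(k^3)$ eigenvalues above $s$.

By Egorov's theorem, $Y^*Y$ has principal symbol
$$\psi(\xi)^2\int\chi(y+t\xi/|\xi|,t)^2\,dt.$$
Apply (F3). Then let $s\downarrow0$, and let the cutoffs exhaust their domains.

For a unit vector $\theta$, the set $\Omega-(0,T)\theta$ has volume $|\Omega|+TA(\theta)$, where $A(\theta)$ is the area of the projection of $\Omega$ along $\theta$. By Cauchy's formula [18], the mean of $A$ is $|\partial\Omega|/4$. Therefore
$$(1+\delta)\frac{(1-b')T}{2\pi}\liminf\frac N{k^2}\ge\frac{1-b'^3}{6\pi^2}\Big(|\Omega|+\frac{T|\partial\Omega|}4\Big).$$
Let $\delta\downarrow0$ and $b'\uparrow1$. ∎

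### Proof of Theorem 2(b)

Every convex body is a Hausdorff limit of round bodies containing it, and volume and surface area converge [18]. We may therefore assume that $\Omega$ is round. Fix a small $\delta>0$, and put $k'=(1+\delta)k$ and $J'=[\delta T,(1-\delta)T]$.

*The array.* Let $\mathcal Y$ be the span of the Laplace–Beltrami eigenfunctions of $\partial\Omega$ with eigenvalue at most $k'^2$. By Weyl's law, its dimension is $n_s=(1+o(1))k'^2|\partial\Omega|/(4\pi)$.

Place $n_s$ antennas on $\partial\Omega$ at Fekete points, which maximise the modulus of the evaluation determinant of $\mathcal Y$. By Cramer's rule the Lagrange functions are bounded by $1$, so
$$\sup_{\partial\Omega}|f|\le n_s\max_j|f(x_j)|\qquad(f\in\mathcal Y).\tag{13}$$
Add the points of Theorem 1 for frequency $k'$, interval $J'$ and $\eta=1$. The total is at most $(1+O(\delta))N_*$.

Let $\|\mu\|\le1$, and let $d=\max_j\sup_{[0,T]}|u(x_j,\cdot)|$. Call a quantity *controlled* if it is at most $Ck^{C'}d+O(k^{-\infty})$, uniformly in $\mu$, with an absolute exponent $C'$. We must show that $\sup_{\Omega\times[0,T]}|u|$ is controlled.

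*Step 1: changing norms.* On a fixed bounded set, a Taylor polynomial of degree $O(k)$ approximates $u$ in $C^2$ to within $O(e^{-k})$. Markov's inequality on a convex body states that $\|\nabla P\|_\infty\le C(\deg P)^2\|P\|_\infty$. In dimension at most four, it implies $\|P\|_\infty\le C(1+\deg P)^4\|P\|_2$.

Hence, on a fixed time segment or a fixed convex cylinder, control of $u$ in $L^2$ gives control in $C^2$. In particular, $u$, $u_t$ and $u_{tt}$ are controlled at every antenna throughout $[0,T]$.

*Step 2: boundary values.* The restriction of $e^{i\xi\cdot x}$ to $\partial\Omega$ has tangential frequency at most $k$. By the functional calculus and nonstationary phase [12], it lies within $O(k^{-\infty})$ of $\mathcal Y$ in the supremum norm, uniformly for $|\xi|\le k$. By (13), $u$, $u_t$ and $u_{tt}$ are controlled on $\partial\Omega\times[0,T]$.

Let $w(\cdot,t)$ be the harmonic extension of the boundary values of $u$. By the maximum principle, $w$, $w_t$ and $w_{tt}$ are controlled on $\Omega\times[0,T]$, and $|w_{tt}|\le k^2$ at all times. The function $z=u-w$ vanishes on the boundary and satisfies
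$$z_{tt}+Lz=-w_{tt}.\tag{14}$$

*Step 3: high modes.* Let $\Pi$ project onto the modes with $\lambda_n\le k'$, and put $z^+=(1-\Pi)z$. Choose a smooth $\chi$ equal to $1$ on $[-1,1]$ and supported in $|\omega|<1+\delta/2$.

Both $z$ and $w$ have time frequencies in $[-k,k]$. By (14), $Lz^+$ is obtained from $-w_{tt}$ by the temporal Fourier multiplier
$$\chi(\omega/k)\,L(L-\omega^2)^{-1}(1-\Pi).$$
Its $j$th derivative has operator norm $O(k^{-j})$. Its convolution kernel therefore has norm at most $C_Mk(1+k|t|)^{-M}$ for every $M$.

It follows that $\|Lz^+(t)\|_2$ is controlled for $t\in J'$. So is $\sup_\Omega|z^+(t)|$, since $\|f\|_\infty\le C\|Lf\|_2$ on the domain of $L$.

*Step 4: low modes.* Let $v$ be the cavity wave with the same Cauchy data as $\Pi z$ at time $0$. By Duhamel's formula, $\Pi z-v$ is controlled in $L^2(\Omega)$ throughout $[0,T]$. It is also controlled pointwise, since $\|L\Pi\|\le k'^2$.

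Thus $v=u-w-z^+-(\Pi z-v)$ is controlled at the interior antennas during $J'$. By (5), $\mathcal E(v)^{1/2}$ is controlled. The same identity now shows that $u$ is controlled in $L^2(\Omega\times J')$.

*Step 5: the whole interval.* By Step 1, $u$ and $u_t$ are controlled at time $T/2$, and hence so are $z$ and $z_t$. Duhamel's formula for (14), started at $T/2$, controls $\|z(t)\|_2$ on all of $[0,T]$. So $u$ is controlled in $L^2(\Omega\times[0,T])$. Step 1 gives (2). ∎

### Proof of Theorem 3

Give $S^2$ total measure one. We choose a time $\tau$, an open set of rays $\mathcal R\subset\Omega\times S^2$, and an open set of positions $Z$.

- For (a), take $0<\tau<\min(r,T)$ and $\mathcal R=\{(y,\theta):y\in\Omega,\ y+\tau\theta\notin\overline\Omega\}$. Let $Z$ be the $r$-neighbourhood of $\partial\Omega$.
- For (b), take $\tau=T$ and $\mathcal R=U\times S^2$. Let $Z$ be the $T$-neighbourhood of $U$.

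In both cases, a ray $(y+t\theta,t)$ from $\mathcal R$ meets $\overline\Omega\times[0,T]$ only in the relative interior of $(Z\cap\overline\Omega)\times[0,\tau]$. Let $N_Z$ be the number of antennas in $Z$.

Fix $b'\in(b,1)$. Choose a smooth $0\le q\le1$, compactly supported in the set where $b'<|\xi|<1$ and $(y,\xi/|\xi|)\in\mathcal R$. Define
$$\widehat{Pf}(\xi)=\int q(y,\xi/k)e^{-iy\cdot\xi}f(y)\,dy.$$
By (F3), $\|Pf\|\ge\|f\|/2$ on a subspace of dimension at least $(k/2\pi)^3(|\{q>1/2\}|-o(1))$.

For a unit vector $f$ in this subspace, $u=e^{-it|D|}Pf$ is a field with $\|\mu\|\le Ck^{3/2}$. By nonstationary phase, $\|u(\cdot,0)\|_{L^2(\Omega)}\ge1/2-o(1)$, and all recordings outside $Z\times[0,\tau]$ are $O(k^{-\infty})$.

Apply Lemma 1 to $[b'k,k]$ and $\tau$. Suppose that the dimension of the subspace exceeds $N_Zn_1$. We can then choose $f$ so that
$$\int p_l(|\xi|)e^{i\xi\cdot x_j}\,d\mu(\xi)=0\qquad\text{for all }l\text{ and all }x_j\in Z.$$
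Every recording is now $O(k^{-\infty})$. By (2), $\sup_{\Omega\times[0,T]}|u|=o(1)$, a contradiction.

Let $q$ exhaust its domain, and then let $\delta\downarrow0$ and $b'\uparrow1$. This gives
$$\liminf\frac{N_Z}{k^2}\ge\frac{|\mathcal R|}{\pi\tau}.$$
In case (b), $|\mathcal R|=|U|$. In case (a), Cauchy's formula gives $|\mathcal R|=\tau|\partial\Omega|/4+o(\tau)$, and we let $\tau\downarrow0$. ∎
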